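# The Sample Cost of Sharp Bounds in Roy Models of Centralized Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-order lists, read through a Roy model and combined with monotonicity in the admission grade, bound the effects of admissions reforms. The closed-form bounds of Bertanha, Henry, Luflade, Mourifié and Razavi (2026) are not sharp. We study how much can be gained by sharpening them, and at what sample size. For every $K\ge3$ we construct an economy with three programs and $K$ grade values in which the closed-form bounds on the effect of a capacity reform are $[-0.1,0.1]$, while the effect is point identified at $-0.1$. Yet any uniformly valid confidence interval is likely to cover the whole closed-form interval unless the sample size is at least of order $K\rho^{2K}$, where $\rho$ is the golden ratio. No list is rare, and the example has a smooth version with a continuous grade. With complete lists, a binary outcome and $K$ grade values, the golden ratio cannot be improved. The worst-case Lipschitz constant of the sharp bounds is bounded with two programs, is of exact order $\rho^K$ with three, and is $J^{(1/2+o(1))JK}$ with $J$ programs as $J$ and $K$ grow.

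## 1. Introduction

Centralized admissions systems record how students rank programs they never attend. Stable assignments are also described by admission cutoffs (Azevedo and Leshno, 2016), so the analyst knows which programs each student could have entered. Regression discontinuity designs use the cutoffs to learn about students at the margin of admission. Reforms of capacities or priorities, however, also move students who are far from any cutoff.

Bertanha, Henry, Luflade, Mourifié and Razavi (2026), hereafter BHLMR, reach these students with two restrictions. Lists are ordered by potential outcomes, as in a Roy model, and each potential outcome is stochastically increasing in the grade. Under the first restriction, BHLMR obtain sharp bounds on the effect of a reform. Under both, they obtain tighter bounds in closed form. They point out that the latter are not sharp in general, and that the sharp bounds solve a linear program. Two questions follow. How much do the closed forms leave out? Can an analyst recover it by solving the linear program on a sample?

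We show that the closed forms can leave out everything that monotonicity contributes. In our example there are three programs, complete lists, a binary outcome and $K$ grade values. The closed-form interval is centered at zero and is no tighter than it would be without monotonicity. The identified set is its left endpoint.

The same example shows that this gain can be out of reach. A second data distribution differs from the first only in the success rate at the top grade, by an amount of order $\rho^{-K}$, where $\rho=(1+\sqrt5)/2$. Under that distribution the closed-form interval is sharp. No valid procedure can improve on the closed form until the sample separates the two distributions. With thirty grade values and $8\times10^{11}$ students, a 5% test still has power at most 15% to detect a reform that is point identified as harmful.

The source of the difficulty is an inequality that involves all three programs at a single grade. Monotonicity passes it from one grade to the next. When the programs take turns being unpopular, the resulting chain is the Fibonacci recursion. We prove that, with a binary outcome and complete lists, no three-program economy amplifies errors at a faster exponential rate. In that setting there is no amplification with two programs, and we determine the leading exponent with many programs.

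Our work belongs to the literature on monotone treatment response and monotone instruments (Manski, 1997; Manski and Pepper, 2000). Stochastically monotone instruments were brought to the two-sector Roy model by Mourifié, Henry and Méango (2020) and Henry, Méango and Mourifié (2024). Their bounds, like the closed forms of BHLMR, are intersection bounds of the kind studied by Chernozhukov, Lee and Rosen (2013). We show that with three ranked sectors the sharp bounds can be exponentially harder to estimate than such formulas.

The results also bear on inference for linear programs. Voronin (2025) shows that their values cannot be estimated uniformly consistently when the constraint matrix is estimated. Here the matrix is known, as in Fang, Santos, Shaikh and Torgovitsky (2023), so the value is Lipschitz in the data (Hoffman, 1952). The issue is the size of the constant. Boushehrian, Badri, Akbari and Kiyavash (2026) prove that sharp instrumental variable bounds require exponentially many terms. That result concerns the length of a formula, whereas ours concerns the number of observations. Our three-program linear program has only $O(K)$ variables.

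Several tools are borrowed. The statistical step is Le Cam's two-point method (see Tsybakov, 2009). Controlling the sensitivity of a linear program through inverses of its bases is standard (Cook, Gerards, Schrijver and Tardos, 1986). Fibonacci numbers are known to be extremal determinants of Hessenberg zero-one matrices (Ching, 1993), though we do not use that result. The many-program example uses the ill-conditioned zero-one matrices of Alon and Vũ (1997).

Section 2 sets out the framework. Section 3 states the results and illustrates their magnitude. Section 4 discusses their scope. Proofs and an additional result are in the appendices.

## 2. General framework

### 2.1. Model primitives

The programs are $\mathcal J=\{1,\dots,J\}$. A student has a scalar grade $S$, a list $P$ that ranks all programs, and potential outcomes $Y_1,\dots,Y_J\in\{0,1\}$. We call $Y_j=1$ a success. Program $j$ has cutoff $c_j$, and the budget set $B(s)=\{j:s\ge c_j\}$ is nonempty at every grade. The outside option has outcome zero and is never assigned, as in the numerical illustration of BHLMR.

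Write $p(B)$ for the best program of $B$ on list $p$, and
$$g_j(s):=\mathbb P(Y_j=1\mid S=s),\qquad g:=(g_1,\dots,g_J).$$
We use $e_j$ for unit vectors, $\mathbf 1_A$ for the indicator vector of $A\subseteq\mathcal J$, and $\mathbf 1:=\mathbf 1_{\mathcal J}$.

### 2.2. Observables and parameter of interest

A student assigned to program $D$ has realized outcome $Y=Y_D$. The analyst knows the cutoffs and samples from the law $Q$ of $(S,P,Y)$. A reform is a known assignment rule $\varphi^c(p,s)$, and its effect is
$$\tau:=\mathbb E\big[Y_{\varphi^c(P,S)}-Y\big].$$
This is $-\theta(0)$ in the notation of BHLMR, where $\theta(y)$ is the change in the outcome CDF at $y$.

### 2.3. Identifying assumptions

We maintain the four assumptions of BHLMR, specialized to this setting.

**Assumption 1 (Stability).** $D=P(B(S))$.

**Assumption 2 (Continuity).** $\mathbb P(Y_j=1\mid P=p,S=s)$ is continuous in $s$ on every open interval of grades on which list $p$ has positive probability.

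**Assumption 3 (Roy).** If $P$ ranks $j$ above $k$, then $Y_j\ge Y_k$.

**Assumption 4 (Monotonicity).** Each $g_j$ is nondecreasing.

Assumption 2 is vacuous when the grade is discrete. A *structure* is a law of $(S,P,Y_1,\dots,Y_J)$ that satisfies Assumptions 1–4. A law $Q$ is *compatible* if some structure generates it. The identified set $\mathcal T(Q)$ collects the values of $\tau$ over these structures, and $\overline\tau(Q)$ is its upper endpoint.

Allowing the unobserved outcomes to be real-valued would not change the identified set for $\theta(0)$, because replacing $Y_j$ by $1\{Y_j>0\}$ preserves all four assumptions.

### 2.4. The closed-form bounds

Assumptions 1 and 3 give
$$\ell_j(p,s)\le\mathbb P(P=p,Y_j=1\mid S=s)\le u_j(p,s).$$
Both bounds equal $\mathbb P(P=p,Y=1\mid S=s)$, with two exceptions. If $p$ ranks $j$ below the assigned program, $\ell_j(p,s)=0$. If it ranks $j$ above the assigned program, $u_j(p,s)=\mathbb P(P=p\mid S=s)$. With a continuous grade, BHLMR also use left limits to tighten these bounds at the cutoffs themselves. Summing over reassigned students gives the *Roy interval* $\mathcal T^R(Q)$ of their Theorem 3.

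Their Theorem 2 adds Assumption 4. In our notation it replaces $u_j(p,s)$ and $\ell_j(p,s)$ by
$$
\begin{aligned}
&\min\Big\{u_j(p,s),\ \inf_{s'\ge s}\sum_{p'}u_j(p',s')-\sum_{p'\ne p}\ell_j(p',s)\Big\},\\
&\max\Big\{\ell_j(p,s),\ \sup_{s'\le s}\sum_{p'}\ell_j(p',s')-\sum_{p'\ne p}u_j(p',s)\Big\}.
\end{aligned}\tag{1}
$$
Call the resulting interval the *closed-form interval* $\mathcal T^{C}(Q)$. We have $\mathcal T\subseteq\mathcal T^{C}\subseteq\mathcal T^R$.

## 3. Sharp bounds with a common scalar grade

Let $F_1=F_2=1$ and $F_{m+2}=F_{m+1}+F_m$, so that $F_K\sim\rho^K/\sqrt5$. Put $\varepsilon_K:=0.4/F_K$.

### 3.1. The gap between closed-form and sharp bounds

Take $J=3$ and $S\in\{1,\dots,K\}$. Grade 1 has probability $1/2$, and the other grades are equally likely. The cutoffs are $c_3=1$ and $c_1=c_2=2$, and capacities equal enrollments. Thus students at grade 1 attend program 3, and all others get their first choice.

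The reform transfers capacity $1/2$ from program 3 to program 1. Under serial dictatorship, it sends the students at grade 1 to program 1 and moves nobody else.

**Theorem 1.** *For every $K\ge3$, this economy has compatible laws $Q^\varepsilon$, $0\le\varepsilon\le\varepsilon_K$, with the following properties.*

*(a) Every list has probability at least $0.05$ at every grade. The laws differ only at the top grade, where $Y$ is independent of $P$ and has mean $0.7-\varepsilon$.*

*(b) For all $\varepsilon$, $\ \mathcal T^{C}(Q^\varepsilon)=\mathcal T^R(Q^\varepsilon)=[-0.1,\,0.1]$.*

*(c) The identified set is*
$$\mathcal T(Q^\varepsilon)=\big[-0.1,\ 0.1-F_K\,\varepsilon/2\big].$$

*There is also a version with $S$ uniform on $[0,1]$, $c_3=0$ and $c_1=c_2=1/2$, in which (b), (c) and the bound on list probabilities hold. Its laws differ only on the top $1/(2(K-1))$ of the grade distribution. They are generated by structures whose conditional probabilities are infinitely differentiable in the grade, with first derivatives $O(K)$.*

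At $\varepsilon=0$ the closed form is sharp. At $\varepsilon=\varepsilon_K$ it is unchanged, but the effect is point identified.

To see why, write $w_j:=0.7-g_j$. At each intermediate grade, one program $i$ is ranked last by most successful students. The list frequencies are chosen so that the Roy assumption implies
$$w_i(s)\ge w_j(s)+w_k(s),\qquad\{i,j,k\}=\{1,2,3\}.\tag{2}$$
At the top grade each $w_j$ is at least $\varepsilon$, and monotonicity carries these shortfalls to lower grades. As $i$ rotates, (2) turns them into $2\varepsilon,3\varepsilon,5\varepsilon,8\varepsilon$, and so on.

BHLMR show that iterating (1) brings no improvement. There is no conflict with that result, since their iteration treats one program at a time.

### 3.2. What a sample can recover

Suppose the analyst has $n$ independent observations of $(S,P,Y)$. Define
$$\delta_n:=\frac1{2F_K}\sqrt{\frac n{K-1}}.$$

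**Theorem 2.** *In either version of the economy of Theorem 1, the following hold.*

*(a) If a confidence interval covers $\tau$ with probability at least $1-\alpha$ under every structure, then under $Q^{\varepsilon_K}$ it contains all of $[-0.1,0.1]$ with probability at least $1-2\alpha-\delta_n$.*

*(b) A test of $\tau\ge0$ with level $\alpha$ over all structures has power at most $\alpha+\delta_n$ under $Q^{\varepsilon_K}$, although $\mathcal T(Q^{\varepsilon_K})=\{-0.1\}$.*

*(c) Every estimator $\hat\tau$ of the sharp upper bound satisfies*
$$\sup_{\varepsilon}\ \mathbb E_{Q^\varepsilon}\big|\hat\tau-\overline\tau(Q^\varepsilon)\big|\ \ge\ \frac1{20}\min\Big\{1,\ F_K\sqrt{\tfrac{K-1}{n}}\Big\}.$$

### 3.3. The exact rate of amplification

We now ask whether another economy could be worse. A *finite design* consists of $J$ programs, grades $1,\dots,K$ with probabilities $\nu_s>0$, cutoffs, and a reform $\varphi^c$. Lists are complete and outcomes binary, as before. Write $Q_s(p,y):=\mathbb P(P=p,Y=y\mid S=s)$ and
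$$d(Q,Q'):=\sum_{s,p,y}|Q_s(p,y)-Q'_s(p,y)|.$$
Let $\kappa(J,K)$ be the smallest constant such that, in every finite design, both endpoints of $\mathcal T$ are $\kappa(J,K)$-Lipschitz for $d$ on the compatible laws. For comparison, (1) shows that the closed-form endpoints have a Lipschitz constant that does not depend on $K$.

**Theorem 3.** *Let $K\ge3$.*

*(a) With two programs, $\kappa(2,K)\le9$.*

*(b) With three programs, $F_K/4\le\kappa(3,K)\le700\,\rho^K$.*

*(c) For $K\ge5$, as $J\to\infty$ and uniformly in $K$,*
$$J^{(1/2-o(1))J(K-4)}\ \le\ \kappa(J,K)\ \le\ 1+J^2(2J)^{JK/2}.$$

Part (b) yields an estimator that matches the exponent in Theorem 2. Consider three-program finite designs with known grade probabilities $\nu_s\ge1/(2K)$. Let $R_n(K)$ be the minimax expected absolute error for $\overline\tau(Q)$ over compatible laws, in the worst such design.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $K\ge3$ and $n\ge1$,*
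$$c\,\min\Big\{1,\ \rho^K\sqrt{K/n}\Big\}\ \le\ R_n(K)\ \le\ C\,K\rho^K\sqrt{K/n}.$$

For any fixed error below $1/20$, the sample size needed therefore lies between constant multiples of $K\rho^{2K}$ and $K^3\rho^{2K}$. The same plug-in method estimates the closed-form bounds with $O(K^3)$ observations.

### 3.4. Numerical illustration

Table 1 evaluates the formulas above. The third column is the change in the top-grade success rate that collapses the identified set from $[-0.1,0.1]$ to a point. Up to the sample size in the last column, $\delta_n\le0.1$. A 5% test then detects the harmful reform with probability at most 15%, and a 95% confidence interval covers the entire closed-form interval with probability at least 80%.

| $K$ | $F_K$ | $\varepsilon_K$ | sample size |
|---|---|---|---|
| 10 | 55 | $7.3\times10^{-3}$ | $1.0\times10^{3}$ |
| 20 | 6,765 | $5.9\times10^{-5}$ | $3.4\times10^{7}$ |
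| 30 | 832,040 | $4.8\times10^{-7}$ | $8.0\times10^{11}$ |
| 40 | 102,334,155 | $3.9\times10^{-9}$ | $1.6\times10^{16}$ |

*Table 1. Sample sizes that are insufficient in the three-program economy.*

## 4. Discussion and extensions

### 4.1. Continuous outcomes

Theorems 1 and 2 extend to continuously distributed outcomes. Add one independent uniform variable on $(0,1)$ to all of a student's program outcomes, and take $-\theta(1)$ as the parameter. Every binary structure lifts in this way. Conversely, thresholding at 1 maps any real-valued structure for the new data to a binary structure for the old data. The identified set and the closed-form bounds are unchanged, and the added noise carries no information about $\varepsilon$.

### 4.2. Inference

BHLMR single out sparse lists as an obstacle to inference and propose smoothing across them. The obstacle found here is a separate one. There are only six lists, each is common at every grade, and Theorem 2 covers all procedures, including those that smooth.

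### 4.3. Scope

The lower bounds are worst-case statements. Proposition 1 in Appendix B shows that sharp bounds are stable when all observed cells have probability bounded away from zero and the observed success rate rises by a margin at each grade. In that case, however, the identified set for every reform contains zero.

Our upper bounds are proved for binary outcomes, complete lists and finitely many grades. They leave a factor $K$ open in Corollary 1. The derivatives in the continuous example grow with $K$, so we make no claim about rates of convergence in a fixed smoothness class.

## Appendix A. Proofs of results in the main text

### Proof of Theorem 1

Let $i(s)\in\{1,2,3\}$ be congruent to $s-1$ modulo 3. Thus $i(2)=1$, $i(3)=2$ and $i(4)=3$.

*Step 1: the data.* We define a law $\Lambda_s$ of $(P,Y_1,Y_2,Y_3)$ at each grade. Each satisfies Assumption 3.

The law $\Lambda_1$ is given below, where $X$ is an independent Bernoulli variable with mean $x\in[0,1]$.

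| list | 123 | 132 | 213 | 312 | 231 | 321 |
|---|---|---|---|---|---|---|
| mass | .15 | .15 | .20 | .20 | .15 | .15 |
| $(Y_1,Y_2,Y_3)$ | $(1,1,1)$ | $(1,0,1)$ | $(X,1,0)$ | $(X,0,1)$ | $(0,0,0)$ | $(0,0,0)$ |

It has $g(1)=(0.3+0.4x,\ 0.35,\ 0.5)$. Neither $Y_3$ nor the outcome in the first choice depends on $X$.

For $2\le s\le K-1$, let $i=i(s)$ and let $j,k$ be the other two programs. Under $\Lambda_s$, each of the six lists carries mass $0.03$ of students who fail everywhere. The remaining mass $0.82$ is distributed as follows, with parameters $w_j,w_k\in[0,0.31]$.

| list | mass | programs with success |
|---|---|---|
| $ijk$ | $.02$ | $i$ |
| $ikj$ | $.02$ | $i$ |
| $jik$ | $.02$ | $j,i$ |
| $kij$ | $.02$ | $k,i$ |
| $jki$ | $.06+w_k$ | $j$ |
| $jki$ | $.31-w_k$ | all |
| $kji$ | $.06+w_j$ | $k$ |
| $kji$ | $.31-w_j$ | all |

Adding up gives
$$g_j=0.7-w_j,\qquad g_k=0.7-w_k,\qquad g_i=0.7-w_j-w_k.\tag{A.1}$$
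These students attend their first choice, so the observed law does not depend on $(w_j,w_k)$.

Under $\Lambda_K$, the list is uniform, and $Y_1=Y_2=Y_3$ is an independent Bernoulli variable with mean $0.7-\varepsilon$.

Let $Q^\varepsilon$ be the resulting observed law. It satisfies (a), and under any structure generating it,
$$\tau=\tfrac12\big(g_1(1)-0.5\big).$$

*Step 2: the closed form.* At grade 1 we have $\sum_p\ell_1(p,1)=0.3$ and $\sum_pu_1(p,1)=0.7$. Hence $\mathcal T^R=[-0.1,0.1]$. Moreover, $u_1(p,1)-\ell_1(p,1)\le0.2$ for each list.

At higher grades, $\sum_pu_1(p,s)=\mathbb P(Y=1\mid S=s)\ge0.7-\varepsilon$. Since $\varepsilon\le0.2$, the second entry of the minimum in (1), for program 1 at grade 1, is at least $\ell_1(p,1)+0.2\ge u_1(p,1)$. The second entry of the maximum is $u_1(p,1)-0.4\le\ell_1(p,1)$. Neither bound changes, which proves (b).

*Step 3: validity of the bounds in (c).* Take any structure that generates $Q^\varepsilon$, and put $w:=0.7\cdot\mathbf 1-g$. A student who attends their first choice satisfies
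$$Y_i-Y_j-Y_k\ \le\ Y\big(1\{i\text{ is first}\}-1\{i\text{ is last}\}\big).$$
Indeed, if $i$ is first, then $Y_i=Y$. If $i$ is second, $Y_i$ is at most the first-choice outcome. If $i$ is last, $Y_i$ is at most the second-choice outcome, and the remaining term is $-Y$.

At a grade $2\le s\le K-1$ with $i=i(s)$, the right side has mean $0.04-0.74=-0.7$. This is (2). At grade $K$, $Y_j\le Y$ gives $w_j(K)\ge\varepsilon$ for all $j$.

Put $z_s:=w_{i(s)}(s)$ for $2\le s\le K$, and $z_{K+1}:=w_{i(K+1)}(K)$. Since $w$ is nonincreasing in the grade, (2) gives
$$z_s\ge z_{s+1}+z_{s+2}\quad(2\le s\le K-1),\qquad z_K,z_{K+1}\ge\varepsilon.$$
Thus $w_1(2)=z_2\ge F_K\varepsilon$. With the Roy lower bound from Step 2,
$$0.3\le g_1(1)\le g_1(2)\le0.7-F_K\varepsilon.\tag{A.2}$$

*Step 4: attainment.* In $\Lambda_s$, $2\le s\le K-1$, choose
$$w_{i(s+1)}=F_{K+1-s}\,\varepsilon,\qquad w_{i(s+2)}=F_{K-s}\,\varepsilon.$$
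These are admissible because $F_{K-1}\varepsilon\le\frac23\cdot0.4<0.31$. By (A.1), $w_{i(s)}(s)=F_{K+2-s}\varepsilon$. From grade $s$ to grade $s+1$, coordinate $i(s)$ of $w$ weakly decreases and the other two are unchanged. This includes the last step, from $(2\varepsilon,\varepsilon,\varepsilon)$ to $(\varepsilon,\varepsilon,\varepsilon)$.

At grade 2,
$$g_1(2)=0.7-F_K\varepsilon,\qquad g_2(2)=0.7-F_{K-1}\varepsilon>0.35,\qquad g_3(2)=0.7-F_{K-2}\varepsilon\ge0.5,$$
where the last inequality uses $F_{K-2}\le F_K/2$. So Assumption 4 holds whenever $0.3+0.4x\le0.7-F_K\varepsilon$. Every value of $g_1(1)$ allowed by (A.2) is attained. This proves compatibility and (c).

*Step 5: a continuous grade.* Put $t_s:=\frac12+\frac{s-1}{2(K-1)}$ for $1\le s\le K$. Fix a smooth nondecreasing $\psi:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1. Use $\Lambda_1$ on $[0,t_1]$. At $t\in[t_s,t_{s+1}]$, use the mixture of $\Lambda_s$ and $\Lambda_{s+1}$ with weight $\psi(2(K-1)(t-t_s))$ on the latter. The reform now moves the students with $S<1/2$ from program 3 to program 1.

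By Step 1, the observed law does not depend on $x$ or on the parameters $w_j,w_k$, on either side of the cutoff. It depends on $\varepsilon$ only on $[t_{K-1},1]$. Each list has probability at least $0.05$, so the conditional probabilities given the list are smooth, with first derivatives $O(K)$. The choices of Step 4 make $g$ nondecreasing, and they attain every value in (c).

Conversely, the observed law is constant near each of $t_2,\dots,t_K$. Applying Step 3 at grades near these points gives $0.3\le g_1(t)\le0.7-F_K\varepsilon$ for almost all $t<1/2$. This proves (c).

Step 2 applies at every $t<1/2$ once we check the tightened bounds at the cutoff. There the upper bounds for program 1 sum to at least $0.7$, because they do not depend on $\varepsilon$ and are valid for the structure with $\varepsilon=0$ and $x=1$. This proves (b). ∎

### Proof of Theorem 2

The Kullback–Leibler divergence of a Bernoulli law with mean $0.7-\varepsilon$ from one with mean $0.7$ is at most $\varepsilon^2/0.21$. The laws $Q^\varepsilon$ and $Q^0$ differ on a set of grades of probability $1/(2(K-1))$. Hence
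$$\mathrm{KL}(Q^\varepsilon\Vert Q^0)\le\frac{\varepsilon^2}{0.42\,(K-1)},$$
using convexity of the divergence in the continuous version. By Pinsker's inequality, the total variation distance between the two laws of the sample is at most
$$\varepsilon\sqrt{\frac n{0.84\,(K-1)}}\le\frac{\varepsilon}{\varepsilon_K}\,\delta_n.\tag{A.3}$$

By Theorem 1(c), $Q^0$ is generated both by a structure with $\tau=-0.1$ and by one with $\tau=0.1$. Under $Q^0$, a valid interval therefore contains both points with probability at least $1-2\alpha$, and a valid test rejects with probability at most $\alpha$. Parts (a) and (b) follow from (A.3).

For (c), put $\lambda:=\min\{1,1/(2\delta_n)\}$ and $\varepsilon:=\lambda\varepsilon_K$. The distance in (A.3) is at most $1/2$, and the two upper bounds differ by $0.2\lambda$. The two risks thus sum to at least $0.1\lambda$, so one of them is at least $\lambda/20$. ∎

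### Proof of Theorem 3: upper bounds

Consider unknowns $\lambda_1,\dots,\lambda_{K-1}\in\mathbb R^J$, and set $\lambda_0=\lambda_K=0$. A *basis* is a nonsingular square matrix $N$ whose rows are linear forms of two kinds:
$$\lambda\mapsto\lambda_{s,j},\qquad\text{or}\qquad\lambda\mapsto(\lambda_s-\lambda_{s-1})\cdot\mathbf 1_A.$$
Call a row of the second kind an *increment row at grade $s$*. By independence, there are at most $J$ of these at each grade. Let $\gamma(J,K)$ be the largest absolute entry of $N^{-1}$, over all bases and all columns that correspond to increment rows.

**Lemma 1.** $\kappa(J,K)\le1+J^2\gamma(J,K)$.

*Proof.* Let $\mathcal V_s(p,y)$ be the set of $v\in\{0,1\}^J$ that are nonincreasing along $p$ and have $v_{p(B(s))}=y$. This set is a nonempty chain, so two of its elements differ by $\pm\mathbf 1_A$ for some $A$.

The bound $\overline\tau(Q)$ is the value of a linear program. It distributes each mass $Q_s(p,y)$ over $\mathcal V_s(p,y)$, subject to $g(s)\le g(s+1)$. For compatible $Q$, linear programming duality gives
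$$\overline\tau(Q)=\min_{\lambda\ge0}\ \sum_{s,p,y}Q_s(p,y)\,H_s(p,y;\lambda),$$
where
$$H_s(p,y;\lambda):=\max_{v\in\mathcal V_s(p,y)}\big\{\nu_s(v_{\varphi^c(p,s)}-y)-(\lambda_s-\lambda_{s-1})\cdot v\big\}.$$

The hyperplanes on which some $(\lambda_s-\lambda_{s-1})\cdot\mathbf 1_A$ equals $0$ or $\nu_s$ cut the nonnegative orthant into pointed polyhedra. The objective is affine on each of them, so some minimizer is a vertex. That vertex solves $N\lambda=b$ for a basis $N$. The vector $b$ vanishes outside the increment rows, and $|b|_1\le J\sum_s\nu_s=J$. Therefore $|\lambda|_\infty\le J\gamma$. As $\lambda\ge0$, it follows that $|H_s|\le1+J^2\gamma$.

Using this $\lambda$ in the formula for $Q'$ gives $\overline\tau(Q')\le\overline\tau(Q)+(1+J^2\gamma)\,d(Q,Q')$. Exchange $Q$ and $Q'$ for the reverse inequality. For the lower endpoint, replace $\nu_s$ by $-\nu_s$. ∎

**Lemma 2.** *We have $\gamma(2,K)\le2$, $\ \gamma(3,K)\le48\rho^{K+1}$, and $\gamma(J,K)\le(2J)^{JK/2}$.*

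*Proof.* A basis is an integer matrix with at most $JK$ rows of length at most $\sqrt{2J}$, and its other rows have length 1. Cramer's rule and Hadamard's inequality give the last bound. We now take $J=3$ and return to $J=2$ at the end.

*Step 1: reduction.* Fix a basis. Let $Z_s$ be the coordinate subspace on which the rows of the first kind at $s$ vanish, with $Z_0=Z_K=\{0\}$. Let $W_s$ be the orthogonal complement of the vectors $\mathbf 1_A$ used in the increment rows at $s$. Nonsingularity implies that, for any $r_1,\dots,r_K\in\mathbb R^3$, the system
$$\lambda_s\in Z_s,\qquad\lambda_s-\lambda_{s-1}\in r_s+W_s\qquad(1\le s\le K)\tag{A.4}$$
has exactly one solution.

Each relevant column of $N^{-1}$ is the solution with a single nonzero $r_t$. Minors of order at most two of a zero-one matrix lie in $\{0,\pm1\}$, so Cramer's rule lets us choose $|r_t|_1\le3$. By linearity, it suffices to take $r_t=e_i$ and show that $|\lambda_m|_\infty\le16\rho^{K+1}$ for each $m$. Reversing the order of the grades if necessary, assume $t\le m$.

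*Step 2: a norm on multivectors.* We work in the exterior algebra of $\mathbb R^3$. A subspace is *represented* by the wedge product of any of its bases, and $\{0\}$ by any nonzero scalar. Let $\iota_j$ denote contraction with the $j$th coordinate, so that
$$\iota_j(x\wedge\omega)=x_j\,\omega-x\wedge\iota_j\omega\qquad\text{for }x\in\mathbb R^3.$$
We use two standard facts. If $\omega$ and $\sigma$ represent $V$ and $W$, and $V\cap W=\{0\}$, then $\omega\wedge\sigma$ represents $V+W$. If $V\not\subseteq\{x_j=0\}$, then $\iota_j\omega$ represents $V\cap\{x_j=0\}$.

Each $W_s$ has a representative $\sigma_s$ with coordinates in $\{0,\pm1\}$. Indeed, $W_s$ is $\{0\}$, $\mathbb R^3$, a plane with a zero-one normal, or the line spanned by the cross product of two zero-one vectors.

A homogeneous multivector has at most three coordinates. Let $a\ge b\ge c$ be their absolute values, padded with zeros, and define
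$$\|\omega\|:=\max\{a+b/\rho,\ (a+b+c)/\rho\}.$$
The maps $\omega\mapsto\iota_j\omega$ and $\omega\mapsto e_j\wedge\omega$ retain a subset of the coordinates, up to sign. They therefore do not increase the norm.

Call $\omega$ *good* if it has degree at least two, or has degree one and a zero coordinate. If $\omega$ is good, then so is $\omega\wedge\sigma_s$, and
$$\|\omega\wedge\sigma_s\|\le\rho\,\|\omega\|.\tag{A.5}$$
This is clear if $\sigma_s=\pm1$ or if the product has degree above three. If the product has degree three, its absolute value is at most $a+b+c\le\rho\|\omega\|$. Otherwise both factors have degree one and $c=0$. The coordinates of the product are then bounded by $a+b$, $a$ and $b$, so its norm is at most
$$\max\{a+b+a/\rho,\ 2(a+b)/\rho\}=\rho a+b\le\rho\|\omega\|.$$
The equality uses $1+1/\rho=\rho$ and $a\ge b$.

*Step 3: propagation.* Let $E_s$ be the set of values of $\lambda_s$ over sequences $(\lambda_1,\dots,\lambda_s)$ that satisfy (A.4) up to index $s$. It is a nonempty affine space. Its direction $V_s$ is the corresponding set for $r=0$. We have $E_0=\{0\}$ and
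$$E_s=(E_{s-1}+r_s+W_s)\cap Z_s.$$
Moreover, $V_{s-1}\cap W_s=\{0\}$. Otherwise a homogeneous sequence ending in a nonzero common element could be continued by zeros, contradicting uniqueness in (A.4).

We construct integer representatives $\omega_s$ of $V_s$. Put $\eta_s:=\xi\wedge\omega_s$, which does not depend on the choice of $\xi\in E_s$. The construction maintains three properties:

- $\|\omega_s\|\le4\rho^s$ and $\|\eta_s\|\le4\rho^s$;
- $\eta_s$ is good;
- $\omega_s$ is good or has coordinates in $\{0,\pm1\}$.

Start with $\omega_0=1$ and $\eta_0=0$. The pair associated with $E_{s-1}+r_s+W_s$ is
$$\omega=\omega_{s-1}\wedge\sigma_s,\qquad\eta=\eta_{s-1}\wedge\sigma_s+r_s\wedge\omega.$$

If $\omega_{s-1}$ is good, (A.5) gives the required properties of $\omega$. If not, both factors have coordinates in $\{0,\pm1\}$. Then $\omega$ has such coordinates too, or has degree two and coordinates bounded by 2, or has degree three and absolute value at most 3. In each case $\|\omega\|\le4$ and the third property holds.

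If $s\ne t$, then $r_s=0$, and (A.5) gives the properties of $\eta$. If $s=t$, then $\eta_{s-1}=0$. Hence $\eta=e_i\wedge\omega$ is good and $\|\eta\|\le\|\omega\|$.

Now impose the equations $x_j=0$ that define $Z_s$, one at a time. If the current direction lies in $\{x_j=0\}$, so does the current affine space, since $E_s\neq\emptyset$. In that case nothing changes. Otherwise the new pair is $(\iota_j\omega,-\iota_j\eta)$, as one sees by choosing $\xi$ with $\xi_j=0$. The norms do not increase.

A contraction of positive degree is good, because if its degree is one, its $j$th coordinate vanishes. The degree of $\eta$ exceeds that of $\omega$ by one, so $\eta$ stays good. The new $\omega$ is good unless it is a scalar. In that case it is a nonzero integer, and we divide both $\omega$ and $\eta$ by it. This completes the induction.

*Step 4: matching at $m$.* Run the same construction on the homogeneous system from the top grade downward, through grades $K,\dots,m+1$. This gives a subspace $V'$ of possible values of $\lambda_m$, with an integer representative satisfying $\|\omega'\|\le4\rho^{K-m}$. Since $t\le m$, the solution of (A.4) has $\lambda_m\in E_m\cap V'$.

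Uniqueness gives $V_m\cap V'=\{0\}$. Thus $\omega_m\wedge\omega'$ is a nonzero integer multivector, and it has a coordinate of absolute value at least 1. Applying $\iota_j$ to $\lambda_m\wedge\omega'=0$ gives $\lambda_{m,j}\,\omega'=\lambda_m\wedge\iota_j\omega'$. Therefore
$$\lambda_{m,j}\ \omega_m\wedge\omega'=\pm\,\eta_m\wedge\iota_j\omega',$$
and
$$|\lambda_{m,j}|\le|\eta_m|_1\,|\omega'|_\infty\le\rho\,\|\eta_m\|\,\|\omega'\|\le16\rho^{K+1}.$$

*Step 5: two programs.* The same construction applies in $\mathbb R^2$. All of $\sigma_s$, $\omega_s$, $\eta_s$ and $\omega'$ belong to
$$\{0,\ \pm1,\ \pm e_1,\ \pm e_2,\ \pm(e_1-e_2),\ \pm e_1\wedge e_2\},$$
because this set is closed under wedge products and contractions. The identity in Step 4 then gives $|\lambda_{m,j}|\le1$. Since we may choose $|r_t|_1\le2$, we obtain $\gamma(2,K)\le2$. ∎

Lemmas 1 and 2 give all three upper bounds, since $1+432\rho^{K+1}\le700\rho^K$.

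### Proof of Theorem 3: lower bounds

For (b), use Theorem 1 and $d(Q^\varepsilon,Q^0)=2\varepsilon$. For (c), we first show how list frequencies can impose a prescribed inequality. Put $a:=1/J$, $h:=1/(2J^2)$ and $w:=a\mathbf 1-g$.

**Lemma 3.** *Consider a grade at which all programs are feasible. Let $\beta\in\mathbb R^J$ satisfy $\beta\cdot\mathbf 1_{\mathcal J\setminus\{k\}}\le0$ for all $k$. Let $A_1,\dots,A_r$, $r<J$, be proper subsets of $\mathcal J$ with $\beta\cdot\mathbf 1_{A_i}=0$. Fix a program $o$. There are laws of $(P,Y)$, indexed by $\varepsilon\in[0,h]$, such that under Assumptions 1 and 3:*

*(i) every latent law generating the observed law satisfies $\beta\cdot w\ge\beta_o\varepsilon$;*

*(ii) every $w=\varepsilon e_o+\sum_ix_i\mathbf 1_{A_i}$ with $|x_i|\le h$ is attained by such a latent law;*

*(iii) the law at $\varepsilon$ is at $\ell_1$ distance $2\varepsilon$ from the law at $0$.*

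*Proof.* A student with $Y=0$ fails everywhere. A student with $Y=1$ succeeds on a nonempty initial segment $I$ of their list. Call $I$ *optimal* if it maximizes $\beta\cdot\mathbf 1_I$ among such segments. A latent law that uses only optimal segments maximizes $\beta\cdot g$ given the observed law.

For each $i$, let $I_i$ consist of the programs outside $A_i$ with positive $\beta$. If there are none, let it be any single program outside $A_i$. List $I_i$ first, then $A_i$ in increasing order of $\beta$, then the rest. The partial sums within $A_i$ are nonpositive and end at zero, so both $I_i$ and $I_i\cup A_i$ are optimal. Give these two segments masses $h+x_i$ and $h-x_i$. Together, these students contribute $v-\sum_ix_i\mathbf 1_{A_i}$ to $g$, where
$$v:=h\sum_i(2\cdot\mathbf 1_{I_i}+\mathbf 1_{A_i})\le(a-2h)\mathbf 1.$$

For each program $k$, list $k$ first and the others in increasing order of $\beta$. The hypothesis on $\beta$ makes $\{k\}$ optimal. Give this segment mass $a-v_k$. At $x=0$ we now have $g=a\mathbf 1$, so the mass used is at most $Ja=1$. Let the remaining students fail everywhere, with any fixed list. Finally, turn mass $\varepsilon$ of the students just given segment $\{o\}$ into failures.

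The observed law does not depend on $x$, all segments used are optimal, and $w$ is as in (ii). The three claims follow. ∎

Alon and Vũ (1997) prove that the largest absolute entry of the inverse of an invertible $m\times m$ zero-one matrix, maximized over such matrices, is $m^{(1/2+o(1))m}$.

Take an extremal matrix $G$ with $m=J-3$, and let $z$ be the column of $G^{-1}$ containing the extremal entry. Permute rows and columns so that $Gz=e_1$ and $M:=z_1$ is the largest entry of $z$. Since $Gz\ge0$ and no column of $G$ is zero, every entry of $z$ is at least $-(m-1)M$. Hence
$$M\ge|z|_\infty/m=J^{(1/2-o(1))J}.$$
Take $J$ large enough that $M\ge1$.

*An amplifying grade.* Let $\{o,o'\}=\{1,2\}$. Label the rows of $G$ by the programs $o',3,\dots,J-2$. Let $A_i$ be the support of column $i$, with $o$ added when $i=1$. Then
$$\sum_iz_i\mathbf 1_{A_i}=e_{o'}+Me_o.\tag{A.6}$$
Set $\beta_o=1$. On the programs that label rows, let $\beta$ be minus the first row of $G^{-1}$, so that $\beta_{o'}=-M$. Then $\beta\cdot\mathbf 1_{A_i}=0$ for all $i$. Taking $\beta_{J-1}$ and $\beta_J$ sufficiently negative gives the remaining hypothesis of Lemma 3.

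*The economy.* All programs are feasible at grades $2,\dots,K$. The data are as follows.

- At grade $K$, everyone submits the same list and $\mathbb P(Y=1\mid S=K)=a$. Hence $w(K)\ge0$, and $w(K)=0$ is attainable.
- Grades $3,\dots,K-1$ are amplifying grades. The program $o=o(s)$ alternates between 1 and 2, with $o(3)=1$. The index in Lemma 3 is $\varepsilon$ at grade $K-1$ and zero elsewhere.
- Grade 2 uses Lemma 3 with $\beta=-\mathbf 1_{\{3,\dots,J\}}$, $A_1=\{1\}$, $A_2=\{2\}$ and index zero.
- Grade 1 has probability $1/2$, and only program 3 is feasible there. All lists begin with $1,3$, and $Y=0$. The reform moves these students to program 1, so $\tau=g_1(1)/2$.

Grade 2 forces $\sum_{k\ge3}w_k(2)\le0$. Since $w$ is nonincreasing and $w(K)\ge0$, we get $w_k(s)=0$ for all $k\ge3$ and $s\ge2$. Lemma 3(i) and monotonicity then give
$$w_{o(K-1)}(K-1)\ge\varepsilon,\qquad w_{o(s)}(s)\ge M\,w_{o(s+1)}(s+1)\quad(3\le s\le K-2).$$
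Hence $g_1(1)\le a-w_1(3)\le a-M^{K-4}\varepsilon$.

For small $\varepsilon$, this bound is attained. By Lemma 3(ii) and (A.6), we may take $w(K)=0$, $\ w(K-1)=\varepsilon e_{o(K-1)}$,
$$w(s)=M^{K-2-s}\varepsilon\,\big(e_{o(s+1)}+Me_{o(s)}\big)\quad(3\le s\le K-2),$$
and $w(2)=w(3)$. At grade 1, Assumption 3 allows $g(1)=(a-M^{K-4}\varepsilon)e_1$. The resulting $g$ is nondecreasing.

Thus $\overline\tau=(a-M^{K-4}\varepsilon)/2$, while the observed law moves by $2\varepsilon$ in the metric $d$. We conclude that $\kappa(J,K)\ge M^{K-4}/4$, which proves (c). ∎

### Proof of Corollary 1

The lower bound is Theorem 2(c). For the upper bound, let $\hat Q_s(p,y)$ be the number of observations equal to $(s,p,y)$, divided by $n\nu_s$. It is unbiased, with variance at most $Q_s(p,y)/(n\nu_s)$. There are twelve cells per grade, so the Cauchy–Schwarz inequality gives
$$\mathbb E\,d(\hat Q,Q)\le K\sqrt{24K/n}.$$
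The compatible laws form a polytope. Let $\tilde Q$ be a point of it closest to $\hat Q$ in the metric $d$. Then $d(\tilde Q,Q)\le2d(\hat Q,Q)$, and Theorem 3(b) bounds the error of $\overline\tau(\tilde Q)$. ∎

## Appendix B. Additional results

Write $\mu(s):=\mathbb P(Y=1\mid S=s)$. The role of monotone realized outcomes in part (a) below parallels the testable implication of the two-sector model in Mourifié, Henry and Méango (2020).

**Proposition 1.** *Consider a finite design.*

*(a) If $\mu$ is nondecreasing, then $Q$ is compatible and $0\in\mathcal T(Q)$ for every reform.*

*(b) Suppose that, for some $\zeta>0$, all $Q_s(p,y)\ge\zeta$ and all $\mu(s+1)-\mu(s)\ge\zeta$. Then every compatible $Q'$ satisfies $|\overline\tau(Q')-\overline\tau(Q)|\le2\,d(Q,Q')/\zeta$, and likewise for the lower endpoint.*

*Proof.* For (a), set $Y_j:=Y$ for all $j$.

For (b), write $d:=d(Q,Q')$. As $|\tau|\le1$, we may assume $0<d\le\zeta$. The arrays $Q^\pm:=Q\pm(\zeta/d)(Q'-Q)$ are laws with nondecreasing success rates, so they are compatible by (a). We have
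$$Q'=\Big(1-\frac d\zeta\Big)Q+\frac d\zeta\,Q^+,\qquad Q=\frac{\zeta}{\zeta+d}\,Q'+\frac d{\zeta+d}\,Q^-.$$
Mixtures of structures are structures, so $\overline\tau$ is concave. It takes values in $[-1,1]$. The first identity therefore gives $\overline\tau(Q')\ge\overline\tau(Q)-2d/\zeta$, and the second gives $\overline\tau(Q)\ge\overline\tau(Q')-2d/\zeta$. The lower endpoint is convex and is treated in the same way. ∎
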